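# A short proof that identifying quantum functions is classically hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Molteni, Marshall and Dunjko showed that a classical learner which only names a quantum labeling function can be used to evaluate it heuristically in $\mathsf{BPP}^{\mathsf{NP}^{\mathsf{NP}^{\mathsf{NP}}}}$. Their proof builds an intermediate learner, samples its accepted datasets uniformly, and counts errors over all datasets. We replace these steps by one prefix search on a fixed block of inputs. The resulting algorithm is deterministic and needs only an $\mathsf{NP}^{\mathsf{NP}}$ oracle. The theorem covers two kinds of concept class. For $c$-distinct classes we use the original hypotheses. For average-case-smooth classes we use a condition that the original proof relies on but does not state. Some such condition is necessary: we show that this clause, as printed, is equivalent to the very containment of $\mathsf{BQP}$ that the hardness result assumes to be false.

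## 1 Introduction

Many quantum advantages in supervised learning hold because a classical machine cannot evaluate the labeling function [GD23]. The *identification* task removes this source of hardness, since the learner only has to say which member of a concept class labeled its data.

Molteni, Marshall and Dunjko [MMD26] proved that identification can still be hard. Their main theorem (Section 5 there, restated in Appendix F) concerns a class that contains the characteristic function of a language $\mathcal L\in\mathsf{BQP}$ and is either $c$-distinct with $c\ge 1/3$ or average-case-smooth. It states that an efficient classical *approximate-correct* identification algorithm for the class gives

$$(\mathcal L,\mathsf{Unif})\in\mathsf{HeurBPP}^{\mathsf{NP}^{\mathsf{NP}^{\mathsf{NP}}}}.$$

We keep one idea of theirs: wrong labels become correct when flipped, so the learner can expose them. We then split the input space into fixed blocks and take, on each block, the first labeling that the learner cannot expose. The number of errors in a block is bounded independently of its size, so large blocks give a small error rate.

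Our contributions are as follows.

1. We give a self-contained proof of the hardness theorem, with the stronger conclusion $(\mathcal L,\mathsf{Unif})\in\mathsf{HeurP}^{\mathsf{NP}^{\mathsf{NP}}}$ (Theorem 1). It uses no intermediate learning model, no witness sampling and no probability estimate.
2. We make explicit the condition on which the original proof of the smooth case depends (Definition 4). We do not prove that case without it. Proposition 1 shows that doing so would refute the complexity assumption of [MMD26].

Appendix A compares the proof with earlier work, and Appendix B treats promise problems.

## 2 Preliminaries

### 2.1 PAC framework

For each $n$, a concept class $\mathcal F$ consists of functions $f^\beta:\{0,1\}^n\to\{0,1\}$. Their names $\beta$ range over a subset of $\{0,1\}^m$, where $m=\mathrm{poly}(n)$. Write

$$\Delta(\beta,\gamma)=2^{-n}\,\bigl|\{x: f^\beta(x)\ne f^\gamma(x)\}\bigr|.$$

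A *proper PAC learner* under the uniform distribution receives $\mathrm{poly}(n,1/\epsilon,1/\delta)$ uniform examples labeled by some $f^\beta$. With probability at least $1-\delta$ it returns a name $\gamma$ with $\Delta(\beta,\gamma)\le\epsilon$. Definitions 1–3 below are Definitions 5, 6 and 8 of [MMD26].

**Definition 1 ($c$-distinct class).** $\mathcal F$ is *$c$-distinct* if $\Delta(\beta,\gamma)\ge c$ whenever $\beta\ne\gamma$.

**Definition 2 (Average-case-smooth class).** $\mathcal F$ is *average-case-smooth* if there are a distance $d$ on names and a number $C\ge0$ with $\Delta(\beta,\gamma)\ge C\,d(\beta,\gamma)$ for all $\beta,\gamma$.

### 2.2 Definition of the identification task

A dataset $T=((x_i,y_i))_{i=1}^B$ is *all-correct* for $\beta$ if $y_i=f^\beta(x_i)$ for every $i$. It is *all-wrong* for $\beta$ if $y_i\ne f^\beta(x_i)$ for every $i$.

**Definition 3 (Approximate-correct algorithm).** A polynomial-time proper PAC learner $\mathcal A(T,\epsilon,r)$, with random string $r$, is *approximate-correct* if the following hold for every name $\beta$ and all $\epsilon$ below an inverse-polynomial threshold.

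- **(P1)** If $T$ is all-wrong for $\beta$, then $\mathcal A(T,\epsilon,r)\ne\beta$ for every $r$.
- **(P2)** If $T$ has distinct inputs and is all-correct for $\beta$, then $\Delta(\beta,\mathcal A(T,\epsilon,r))\le 1/3$ for some $r$.

We fix an inverse-polynomial $\epsilon$ below the threshold and take $\delta=1/3$. We let $B=\mathrm{poly}(n)$ be the resulting sample size and write $\mathcal A(T,r)$.

Throughout, $f=f^\alpha$ is the characteristic function of $\mathcal L$ on $\{0,1\}^n$. As in [MMD26], the reduction knows the name $\alpha$; that is, $\alpha$ is computable from $1^n$ in polynomial time.

**Definition 4 (Ball condition).** For a smooth class, consider the ball $\{\beta: C\,d(\alpha,\beta)\le1/3\}$. The *ball condition* holds if membership in this ball is decidable in polynomial time, and $\mathcal A$ never outputs a member of it on a dataset that is all-wrong for $\alpha$.

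The proof of the smooth case in [MMD26, Appendix F.2] uses both parts. Its routine `check` rejects a dataset when the learner, run on flipped labels, lands in this ball (with $C$ taken to be $1$). The first part makes that event verifiable in $\mathsf{NP}$. The second says exactly that `check` does not reject correct data.

### 2.3 Heuristic computation

Write $\Sigma_2=\mathsf{NP}^{\mathsf{NP}}$ and $\Sigma_3=\mathsf{NP}^{\mathsf{NP}^{\mathsf{NP}}}$. We say $(\mathcal L,\mathcal D)\in\mathsf{HeurP}^{O}$ if, for every polynomial $p$, a deterministic polynomial-time algorithm with oracle $O$ decides $\mathcal L$ outside a set of $\mathcal D_n$-measure at most $1/p(n)$. The class $\mathsf{HeurBPP}^O$ allows a bounded-error randomized algorithm.

Inverse-polynomial error is the regime treated by the proof in [MMD26], although their definition nominally allows any error. Our bound reaches down to error $B/2^n$. Appendix C.2 explains why the learner cannot remove such a floor.

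## 3 Hardness result for the non-verifiable identification problem

**Theorem 1 (Hardness of identification).** *Let $\mathcal F$ contain the characteristic function $f=f^\alpha$ of a language $\mathcal L$, and let $\mathcal A$ be a classical approximate-correct algorithm for $\mathcal F$. Suppose that either*

- *(a) $\mathcal F$ is $c$-distinct with $c\ge1/3$, or*
- *(b) $\mathcal F$ is average-case-smooth and the ball condition holds.*

*Then a deterministic algorithm with a $\Sigma_2$ oracle, given $x\in\{0,1\}^n$ and $\eta\in(0,1)$, runs in time $\mathrm{poly}(n,1/\eta)$ and outputs $f(x)$ on all but at most a $\max\{\eta,B/2^n\}$ fraction of inputs. In particular,*

$$(\mathcal L,\mathsf{Unif})\in\mathsf{HeurP}^{\Sigma_2}\subseteq\mathsf{HeurBPP}^{\Sigma_3}.$$

*Proof.* Let $G=\{\alpha\}$ in case (a), and let $G$ be the ball in case (b). In both cases $G$ contains every $\beta$ with $\Delta(\alpha,\beta)\le1/3$. In case (b) this is smoothness. In case (a) it is distinctness, because $\Delta$ is a multiple of $2^{-n}$ and so never equals $1/3$.

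For $X\subseteq\{0,1\}^n$, call a labeling $g:X\to\{0,1\}$ *admissible* if

$$\mathcal A\Bigl(\bigl((x_i,\,1-g(x_i))\bigr)_{i=1}^B,\;r\Bigr)\notin G\qquad\text{for all distinct }x_1,\dots,x_B\in X\text{ and all }r.\tag{1}$$

**The true labeling $f|_X$ is admissible.** For $g=f|_X$, every dataset in (1) is all-wrong for $\alpha$. The output therefore avoids $G$, by (P1) in case (a) and by the ball condition in case (b).

**An admissible labeling has fewer than $B$ errors.** Suppose $g$ differs from $f$ at distinct points $x_1,\dots,x_B$. Then the dataset in (1) is all-correct for $\alpha$. By (P2), some $r$ gives an output in $G$, so $g$ is not admissible.

**The algorithm.** Let $k=\min\{n,\lceil\log_2(B/\eta)\rceil\}$. Partition $\{0,1\}^n$ into blocks of size $2^k\le 2B/\eta$ according to the first $n-k$ bits. On input $x$, take the block $X$ containing $x$, find its lexicographically first admissible labeling $g_X$, and output $g_X(x)$.

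A labeling of $X$ is a string of $2^k$ bits. By (1), asking whether a given prefix extends to an admissible labeling has the form $\exists g\,\forall(x_1,\dots,x_B,r)$ followed by a polynomial-time test. This is a $\Sigma_2$ query, and $2^k$ such queries find $g_X$ bit by bit.

All inputs in a block use the same labeling $g_X$, so the algorithm errs on fewer than $B$ inputs per block. Its error rate is below $B/2^k\le\max\{\eta,B/2^n\}$. For $\eta=1/p(n)$ this maximum equals $1/p(n)$ at all but finitely many lengths, and those lengths can be handled by a table. ∎

The theorem weakens the assumption needed for a learning separation. We illustrate this with the parity class of [MMD26, Appendix F.2].

**Corollary 1.** *Let $\mathcal L\in\mathsf{BQP}$ have characteristic function $f$, and suppose $(\mathcal L,\mathsf{Unif})\notin\mathsf{HeurP}^{\Sigma_2}$. Then the class $f^\beta(x)=f(x)\oplus(\beta\cdot x)$, $\beta\in\{0,1\}^n$, has an efficient quantum proper PAC learner under $\mathsf{Unif}$, but no classical approximate-correct algorithm.*

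*Proof.* The class is $1/2$-distinct and $f=f^{0^n}$, so Theorem 1(a) rules out the classical algorithm. A quantum learner takes $n+\lceil\log_2(2/\delta)\rceil$ examples, whose inputs span $\mathbb F_2^n$ with probability at least $1-\delta/2$. It computes all the values $f(x_i)$ with total error probability at most $\delta/2$. It then solves the linear system $\beta\cdot x_i=y_i\oplus f(x_i)$. ∎

Finally, the ball condition cannot simply be dropped from case (b).

**Proposition 1 (Smoothness alone is not enough).** *The following statements are equivalent.*

1. *Whenever an average-case-smooth class contains the characteristic function of $\mathcal L\in\mathsf{BQP}$ and has a classical approximate-correct algorithm, $(\mathcal L,\mathsf{Unif})\in\mathsf{HeurBPP}^{\Sigma_3}$.*
2. *Every $\mathcal L\in\mathsf{BQP}$ satisfies $(\mathcal L,\mathsf{Unif})\in\mathsf{HeurBPP}^{\Sigma_3}$.*

*Proof sketch.* Appendix C.1 has the full proof. We embed an arbitrary $\mathsf{BQP}$ function in one concept and add sixteen copies, each overwritten by a constant on one eighth of the domain. A learner can satisfy (P1) by naming a suitable copy, without ever evaluating the function. Property (P2) is automatic because all the concepts are close together.

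## 4 Discussion

The proof of Theorem 1 uses neither the PAC guarantee nor the membership of $\mathcal L$ in $\mathsf{BQP}$. It needs only that the learner can certify all-correct data and never certifies all-wrong data. Accordingly, in case (a) it is enough that the single concept $f^\alpha$ be at distance at least $1/3$ from all the others.

Proposition 1 concerns only the smooth clause and leaves the $c$-distinct clause intact. We do not know whether an $\mathsf{NP}$ oracle would suffice in Theorem 1.

## Reproducibility statement

Theorem 1 and Corollary 1 are proved in full in Section 3. The remaining claims are proved in Appendices B and C. No proof relies on a lemma from the references.

## References

- [ABG00] A. Amir, R. Beigel, W. Gasarch. Some connections between bounded query classes and non-uniform complexity. ECCC TR00-024, 2000.
- [BGP00] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163, 2000.
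- [BKS95] R. Beigel, M. Kummer, F. Stephan. Approximable sets. *Information and Computation* 120, 1995.
- [GD23] C. Gyurik, V. Dunjko. Exponential separations between classical and quantum learners. arXiv:2306.16028, 2023.
- [HNOS96] L. Hemaspaandra, A. Naik, M. Ogihara, A. Selman. Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing* 25(4):697–708, 1996.
- [HW97] M. Hinrichs, G. Wechsung. Time bounded frequency computations. *Information and Computation* 139:234–257, 1997.
- [KMD26] A. Kurkin, R. Molteni, V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.
- [MMD26] R. Molteni, S. C. Marshall, V. Dunjko. Quantum machine learning advantages beyond hardness of evaluation. ICLR 2026. arXiv:2504.15964.
- [Ogi95] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24(5):1068–1081, 1995.

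## Appendix A Related works

### A.1 Previous results on identification

The proof in [MMD26, Appendix F], the only earlier proof we know, has three stages.

1. It converts the learner into an *approximate-verifiable* learner, which rejects datasets with many errors.
2. It uses the witness generator of [BGP00] to sample uniformly among accepted datasets that contain the input $x$.
3. It counts mislabeled points over all datasets to bound the number of bad inputs.

Condition (1) is the flipped-label test from their first stage, and the credit for it is theirs. Prefix search is standard, and they also use it in their result on exact random generatability.

Our change is to use the test directly to select one labeling per fixed block. This removes the intermediate learner, the sampler and the global count. It also avoids a difficulty in that count, which allots one labeling to each tuple of inputs although the sampler weights a tuple by its number of accepted labelings.

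Kurkin, Molteni and Dunjko [KMD26] prove identification separations in generative modeling. Those results concern specially constructed classes of distributions.

### A.2 Relation to membership comparability

A run of $\mathcal A$ that lands in $G$ excludes one candidate for the vector $(f(x_1),\dots,f(x_B))$. Algorithms that exclude one such vector are studied under the names membership comparability and approximability [Ogi95, BKS95, ABG00]. Considering the labelings that survive all exclusions is a familiar step there. Nondeterministic versions of the related notion of selectivity appear in [HNOS96]. Labeling a list of inputs with a bounded number of errors is a frequency computation in the sense of Rose; see [HW97].

## Appendix B Promise problems

The appendix of [MMD26] also states the theorem for a promise problem $\mathcal L_P$. There $f$ is the indicator of the yes-instances, and $\mathcal D_n$ is an efficiently samplable uniform distribution on a subset $\Pi_n$ of the promise. For this version we replace the fixed blocks by random ones.

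**Theorem 2 (Promise version).** *Assume the hypotheses of Theorem 1 for this $f$, and suppose $|\Pi_n|$ grows faster than every polynomial. Then $(\mathcal L_P,\mathcal D)\in\mathsf{HeurBPP}^{\Sigma_2}$.*

*Proof.* Fix a polynomial $p$ and let $N=6Bp(n)$. On input $x_1$, draw $x_2,\dots,x_N$ independently from $\mathcal D_n$ and form the set $X=\{x_1,\dots,x_N\}$. List $X$ in sorted order, compute $g_X$ as before, and output $g_X(x_1)$. The two facts about admissibility in the proof of Theorem 1 hold for every set $X$.

Let $x_1\sim\mathcal D_n$. Let $E_i$ be the event that $x_i$ occurs only once in the list and $g_X(x_i)\ne f(x_i)$. By symmetry these $N$ events have equal probability. Fewer than $B$ of them hold at once, so $\Pr[E_1]<B/N$. The probability that $x_1$ is repeated is below $N/|\Pi_n|$.

For large $n$ the total error probability is therefore at most $1/(3p(n))$. By Markov's inequality, the inputs on which the algorithm errs with probability above $1/3$ have measure at most $1/p(n)$. ∎

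Appendix C.2 shows why some lower bound on $|\Pi_n|$ is needed.

## Appendix C Discussion of the assumptions

### C.1 Proof of Proposition 1

Statement 2 trivially implies statement 1. For the converse, assume statement 1 and take any $\mathcal L\in\mathsf{BQP}$.

**The class.** For $n\ge5$, write an input as $x=jstu$ with $j\in\{0,1\}^3$, $s,t\in\{0,1\}$ and $u\in\{0,1\}^{n-5}$. For $j\in\{0,1\}^3$ and $b\in\{0,1\}$, define

$$f^\star(jstu)=\begin{cases}t& \text{if } s=0,\\ \mathcal L(u)&\text{if } s=1,\end{cases}\qquad\quad f^{(j,b)}(x)=\begin{cases}b&\text{if $x$ begins with }j,\\ f^\star(x)&\text{otherwise.}\end{cases}$$

These seventeen concepts receive fixed five-bit names. The concept $f^\star$ is the characteristic function of a language $\mathcal L^\star\in\mathsf{BQP}$.

Let $K_{j,b}$ be the set of inputs that begin with $j$ and have $s=0$ and $t=1-b$. It has measure $1/32$. On this set $f^{(j,b)}$ equals $b$, while every other concept equals $1-b$. Also, any two concepts agree outside at most two of the eight prefixes $j$. Hence

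$$1/32\le\Delta(\beta,\gamma)\le1/4\qquad\text{for }\beta\ne\gamma.\tag{2}$$

The class is therefore average-case-smooth, with $d$ the normalized Hamming distance and $C=1/32$.

**The learner.** Apply the first of these rules that fits.

1. If some example $(j0tu,y)$ has $y\ne t$, take the first such example and output $(j,y)$.
2. If some example has $s=0$, output $\star$.
3. Take the first example $(j1tu,y)$ and output $(j,y)$.

In each case the output agrees with at least one example, so (P1) holds. Property (P2) follows from the upper bound in (2).

If the target is $(j,b)$, then exactly the examples in $K_{j,b}$ trigger rule 1. The learner is thus exactly right once it sees such an example. If the target is $\star$, then rule 1 never applies, and the learner is exactly right once it sees an example with $s=0$. On $B$ uniform examples it fails with probability at most $(31/32)^B$. So it is an efficient proper PAC learner, and it is approximate-correct.

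**Conclusion.** Statement 1 gives $(\mathcal L^\star,\mathsf{Unif})\in\mathsf{HeurBPP}^{\Sigma_3}$. We have $\mathcal L(u)=f^\star(00010u)$, and fixing five input bits multiplies the error rate by at most $32$. Hence $(\mathcal L,\mathsf{Unif})\in\mathsf{HeurBPP}^{\Sigma_3}$. ∎

### C.2 Exponentially small error

Even for a $1/3$-distinct class, the learner may carry no information about a particular input. Let $U$ be any unary language in $\mathsf{BQP}$. Define $f(0^n)=U(1^n)$, and let $f(x)$ be the first bit of $x$ for $x\neq 0^n$. For $n\ge3$, the class consisting of $f$ and the two constant functions is $3/8$-distinct.

Consider the following learner. It sets aside all examples at $0^n$. If other examples remain and some concept fits them all, it outputs a random such concept. Otherwise it outputs the constant equal to the first label of the original dataset.

Its output always agrees with some example, which gives (P1). For $B\ge2$, on an all-correct dataset with distinct inputs, the target is among its possible outputs, which gives (P2). It identifies the target exactly once the remaining examples show both values of the first bit, so it is a proper PAC learner. Yet it does not depend on $U$.

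A version of the theorem with error $\eta=2^{-n-1}$ would therefore decide every unary $\mathsf{BQP}$ language in randomized time $2^{O(n)}$ with a $\Sigma_3$ oracle, whatever the degree of its quantum running time. Similarly, a promise version allowing $\Pi_n=\{0^n\}$ would put every such language in $\mathsf{BPP}^{\Sigma_3}$. Both would be unconditional simulations of quantum computation to which the learner contributes nothing, and we claim neither.

If $\mathcal L$ is decidable in time $2^{O(n)}$, for instance by polynomial-time uniform quantum circuits on $O(n)$ qubits, then the floor in Theorem 1 disappears. For $\eta<B/2^n$, direct evaluation takes time $\mathrm{poly}(n,1/\eta)$.
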